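\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\KK}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\MM}{\mathcal M_1}
\newcommand{\EE}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\xx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent$\bullet$ {\bf #1.}}

\begin{document}
\title{Convergence of the mean field control hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we estimate how far the Boltzmann--Bellman controls of Albi, Choi, Fornasier and Kalise are from being optimal. We consider first order models on $\R^d$ with positive diffusion, quadratic cost, smooth localized interaction kernels, and initial data with finite moments. We extend the binary construction to a hierarchy whose $k$-th level uses the stochastic Bellman equation of $k$ agents. For an open dense set of initial data, without convexity or smallness assumptions, we prove that the control produced by the Boltzmann equation with scaling parameter $\eps$ is optimal up to $O(\eps^2+k^{-2})$. A combination of $n$ levels is optimal up to $O(\eps^2+k^{-2n})$. For weak interactions we obtain bounds with no exceptional set, also for the original binary control. Two examples show that the rate $k^{-2}$ is sharp and that convergence can fail outside the generic set.
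\end{abstract}

\section{Introduction}

Large groups of interacting individuals, such as voters or animals in a herd, need not reach a desirable configuration on their own. One may then ask how a planner should steer them at least cost. A standard model for $N$ agents with states $x_i\in\R^d$ is
\[
dx_i=\Big(\frac1N\sum_{j=1}^NP(x_i,x_j)(x_j-x_i)+f_i\Big)dt+\sqrt{2\sigma}\,dB_i ,
\]
where $P$ is a communication kernel and $f_i$ is the intervention. For large $N$ this leads to the Fokker--Planck equation
\begin{equation}\label{FP}
\partial_t\mu+\nabla\cdot\big((\PP[\mu]+f)\mu\big)=\sigma\Delta\mu,\qquad \PP[\mu](x)=\int P(x,y)(y-x)\,\mu(dy),
\end{equation}
with initial datum $\mu_0$, and to the minimization of
\begin{equation}\label{cost}
J(\mu,f)=\frac12\int_0^T\!\!\int\big(|x-x_d|^2+\gamma|f|^2\big)\,d\mu_t\,dt .
\end{equation}
Because of the interaction, this problem is in general not convex.

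Albi, Choi, Fornasier and Kalise \cite{ACFK} proposed an inexpensive substitute for its solution. One computes the optimal feedback of two agents and inserts it in the collision rule of a Boltzmann equation. Their main result on this construction \cite[Section 4.2.1]{ACFK} is a consistency theorem: in the quasi-invariant limit \cite{To}, a subsequence of solutions converges to a solution of \eqref{FP} in which $f$ is the binary feedback averaged over the partner. The theorem gives no rate, and it does not compare this control with the optimal one. The authors found numerically that the two costs are close, and left the explanation as an open problem. The method has since been extended to sparse controls, several populations and learned feedbacks \cite{AFK,AK,ABK}. We are not aware of a bound on its suboptimality. Performance bounds for other reductions are given in \cite{HZ} for predictive control and in \cite{BBK} for finite approximations in discrete time.

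Much more is known about the convergence of the $N$-agent control problem itself. We refer to \cite{La} for qualitative results, to \cite{CDJS,Mu} for global rates for the value function, and to \cite{AL} for sharp propagation of chaos under smoothness assumptions. The works closest to ours concern agents that interact only through the cost. For these, Cardaliaguet and Souganidis \cite{CS}, following \cite{BC}, proved that the minimizer is unique and stable on an open dense set of initial conditions. Cardaliaguet, Jackson, Mimikos-Stamatopoulos and Souganidis \cite{CJMS} then showed that values and feedbacks converge at rate $1/N$ on compact subsets of that set.

In this paper we replace the consistency theorem by a quantitative optimality theorem. We insert infinitely many levels between the binary control and the optimal one. Level $k$ uses the stochastic Bellman equation of $k$ agents and collisions among $k$ agents. We take $\sigma>0$ and kernels satisfying condition (H) below, which includes smooth bounded confidence kernels and all smooth compactly supported ones. For $\mu_0$ in an open dense set and with finite moments, our main result, Theorem \ref{main}, gives
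\[
0\le J-\min J\le C\big(\eps^2+k^{-2n}\big).
\]
Here $\eps$ is the quasi-invariant scaling parameter, $n=1$ corresponds to level $k$, and a general $n$ corresponds to an explicit combination of the levels $k,2k,\dots,nk$. No relation between $\eps$ and $k$ is required, and the horizon and the interaction strength are arbitrary. The proof rests on an expansion of the $k$-agent feedback to all orders in $1/k$. Compared with the first order estimate of \cite{CJMS}, it also allows the interaction to enter the dynamics.

For kernels $\lambda P$ with $\lambda$ small and $\sigma\le1$ there is no exceptional set. In the limit $\eps=0$, level $k$ then loses at most $C\lambda^4k^{-2}$. The finite horizon control of \cite{ACFK}, which neglects the noise in the two-agent problem, loses at most $C(\lambda^4+\lambda^2\sigma^2)$ in its continuous time form. This answers the question of \cite{ACFK} in that regime. Our hypotheses on the kernel are stronger than those of their consistency theorem, and we do not treat discontinuous kernels, boundaries or nonquadratic penalizations.

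Several of our tools come from earlier work. The genericity argument follows \cite{BC,CS}. Expansions near nondegenerate optimal paths go back, in finite dimension, to the theory of vanishing viscosity \cite{FS}. Extrapolation in the number of particles was used for uncontrolled systems in \cite{CST}.

In Section \ref{s2} we reduce the problem to one with bounded coefficients and obtain minimizers. In Section \ref{s3} we derive optimality conditions and identify the generic set. Section \ref{s4} introduces the hierarchy and proves the main results. In Section \ref{s5} we show that the rate $k^{-2}$ is attained, and that for a suitable kernel and initial datum every level costs at least $3/2$ times the optimum.

\section{Reduction and existence of optimal controls}\label{s2}

Throughout, $\sigma,\gamma,T>0$ and, after a translation, $x_d=0$. We set
\[
b(x,y)=P(x,y)(y-x),\qquad h(x,y)=x\cdot b(x,y)+y\cdot b(y,x),
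\]
and we always assume:
\begin{itemize}
\item[(H)] $b$ and $h$ are smooth, and bounded together with all their derivatives.
\end{itemize}
This holds for $P\in C_c^\infty(\R^{2d})$. It also holds for $P(x,y)=\pi(x-y)$ with $\pi$ an even Schwartz function, since then $h=-\pi(x-y)|x-y|^2$.

We first fix some notation. Let $\la x\ra=(1+|x|^2)^{1/2}$, and let $\MM$ be the space of probability measures with finite first moment, endowed with the Wasserstein distance $\mathcal W_1$. For measures of zero mass we put
\[
\|\nu\|=\sup\big\{\la\nu,\varphi\ra:\ |\partial^\alpha\varphi|\le1\text{ for }1\le|\alpha|\le d+4\big\}.
\]
We have $\|\mu-\mu'\|\le C\mathcal W_1(\mu,\mu')$, and mollification shows that the two distances define the same topology.

We denote by $\CC$ the class of functions of $t$ and of finitely many variables in $\R^d$ that are continuous and bounded together with all their space derivatives. The norm $|K|_j$ is the supremum of the derivatives of order at most $j$ in each space variable. Writing a measure in place of a variable means integrating in that variable, and $K[\nu](x)=K(x,\nu)$. Thus $|K(\nu_1,\dots,\nu_l)|\le C|K|_{d+4}\prod_i\|\nu_i\|$ for measures of zero mass.

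When $P=0$, the value function and the optimal feedback are
\[
\bar\psi=\frac{a(t)}2|x|^2+\sigma d\int_t^Ta,\qquad \bar f=-\frac{a(t)}\gamma x,\qquad a(t)=\sqrt\gamma\tanh\frac{T-t}{\sqrt\gamma}.
\]

\begin{defn}
A pair $(\mu,f)$ is admissible on $[t,T]$ if $\mu\in C([t,T];\MM)$ solves \eqref{FP} in the sense of distributions and $f-\bar f\in L^2(d\mu_s\,ds)$.
\end{defn}

We use the superposition principle \cite{Tr}: a narrowly continuous probability solution of $\partial_s\mu+\nabla\cdot(v\mu)=\sigma\Delta\mu$ with $v\in L^1(d\mu_s\,ds)$ is the family of laws of a weak solution of $dX=v\,ds+\sqrt{2\sigma}\,dB$. Conversely, suppose that a process solves the corresponding McKean--Vlasov equation with an adapted control. Conditioning the control on $X_s$ then gives a solution of \eqref{FP}, whose cost is not larger by Jensen's inequality.

If $\mu_0$ has a second moment, the admissible pairs are those of finite cost. It\^o's formula for $\bar\psi$ then gives $J=\la\mu_0,\bar\psi_0\ra+\tilde J_0$, where
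\begin{equation}\label{red}
\tilde J_t(\mu,f)=\frac12\int_t^T\Big(\gamma\|f-\bar f\|^2_{L^2(\mu_s)}+a(s)h(\mu_s,\mu_s)\Big)ds .
\end{equation}
We minimize $\tilde J_0$, which makes sense for every $\mu_0\in\MM$.

We shall repeatedly use the following facts on linear equations. Let $v-\bar f\in\CC$. Differentiating the stochastic flow shows that the backward equation $\partial_t\varphi+\sigma\Delta\varphi+v\cdot\nabla\varphi=0$ propagates bounds on $\varphi$ and, separately, on its derivatives of orders $1,\dots,j$. A sum of such operators, acting on different variables, propagates the norms $|\cdot|_j$. A term $\int\nabla\varphi(z)\cdot\beta_t(z,x)\mu_t(dz)$ with $\beta\in\CC$ is a bounded perturbation in these norms for $j\geq1$. By Duhamel's formula, equations containing such terms, with a source in $\CC$ and zero terminal value, are solvable in $\CC$.

\begin{lem}\label{stab}
Let $(\mu,f)$ and $(\mu',f')$ be admissible on $[t,T]$, with $f'-\bar f\in\CC$. Then
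\[
\|\mu_s-\mu'_s\|\le C\Big(\|\mu_t-\mu'_t\|+\int_t^s\|f-f'\|_{L^1(\mu_r)}dr\Big),
\]
where $C$ depends on the two pairs only through $|f'-\bar f|_{d+4}$.
\end{lem}
\begin{proof}
Put $\nu=\mu-\mu'$, and let $\varphi$ solve the backward equation with drift $\PP[\mu']+f'$. Then $\frac d{dr}\la\nu,\varphi\ra=\la\mu,(\PP[\nu]+f-f')\cdot\nabla\varphi\ra$. We take the supremum over the terminal values $\varphi_s$ and apply Gronwall's lemma.
\end{proof}

\begin{lem}\label{comp}
Let $(\mu^j,f^j)$ be admissible on $[t_j,T]$, with $\mu^j$ extended as a constant to earlier times. Assume that $t_j\to t$, that $\mu^j_{t_j}$ converges in $\MM$, and that $\tilde J_{t_j}(\mu^j,f^j)$ is bounded. Then a subsequence of $\mu^j$ converges in $C([0,T];\MM)$ to the state of an admissible pair $(\mu,f)$ on $[t,T]$, with $\tilde J_t(\mu,f)\le\liminf\tilde J_{t_j}(\mu^j,f^j)$. In particular, a minimizer exists for every $\mu_0\in\MM$.
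\end{lem}
\begin{proof}
Since $h$ is bounded, the first term of \eqref{red} is bounded along the sequence. The associated processes therefore have the form $X^j_s=\exp(-\int_{t_j}^sa/\gamma)X^j_{t_j}+V^j_s$, with $V^j_{t_j}=0$ and $\E|V^j_s-V^j_r|^2\le C|s-r|$. Their laws are uniformly integrable and equicontinuous, so Ascoli's theorem applies. By \cite[Theorem 5.4.4]{AGS}, a subsequence of the fluxes $(f^j-\bar f)\mu^j$ converges to a flux $(f-\bar f)\mu$, and the $L^2$ norms are lower semicontinuous. The other terms of \eqref{FP} and \eqref{red} pass to the limit.
\end{proof}

\section{First and second order optimality conditions}\label{s3}

\subsection{The adjoint equation}

Given a curve $\mu^*\in C([0,T];\MM)$, consider
\begin{equation}\label{adj}
\begin{gathered}
\partial_t\psi+\sigma\Delta\psi-\frac{|\nabla\psi|^2}{2\gamma}+\frac{|x|^2}2+q[\mu^*]=0,\qquad\psi_T=0,\\
q(x,y)=\nabla\psi(x)\cdot b(x,y)+\nabla\psi(y)\cdot b(y,x).
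\end{gathered}
\end{equation}
Optimality conditions of this type are classical, see \cite{ACFK,CS}. We need them together with an exact formula for the excess cost.

\begin{thm}\label{first}
Equation \eqref{adj} has a unique solution $\psi=\bar\psi+\chi$ with $\chi\in\CC$. In each norm $|\cdot|_j$, the map $\mu^*\mapsto\chi$ is bounded, and it is Lipschitz with respect to $\sup_t\|\cdot\|$. Moreover $q\in\CC$ and $q(x,x)=0$. Every admissible pair on $[t,T]$ satisfies, with $\nu=\mu-\mu^*$,
\begin{equation}\label{excess}
\begin{gathered}
\tilde J_t(\mu,f)=\la\mu_t,\chi_t\ra-\frac12\int_t^Tq(\mu^*,\mu^*)\,ds+\EE_t(\mu,f),\\
\EE_t(\mu,f):=\frac12\int_t^T\Big(\gamma\|f+\nabla\psi/\gamma\|^2_{L^2(\mu_s)}+q(\nu_s,\nu_s)\Big)ds .
\end{gathered}
\end{equation}
If $(\mu^*,f^*)$ is a minimizer, then $f^*=-\nabla\psi/\gamma$ almost everywhere for $d\mu^*_t\,dt$.
\end{thm}

\begin{proof}
\step{Solvability} We have $q=ah+\nabla\chi(x)\cdot b(x,y)+\nabla\chi(y)\cdot b(y,x)$, and \eqref{adj} reads
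\[
\partial_t\chi+\sigma\Delta\chi+(\bar f+\PP[\mu^*])\cdot\nabla\chi-\frac{|\nabla\chi|^2}{2\gamma}+ah[\mu^*]+\int\nabla\chi(y)\cdot b(y,x)\,\mu^*(dy)=0 .
\]
The Ornstein--Uhlenbeck evolution of $\sigma\Delta+\bar f\cdot\nabla$ gains one derivative at the price of a factor $C(s-t)^{-1/2}$. Duhamel's formula thus gives a local solution. The maximum principle for the differentiated equation yields $\|\nabla\chi_t\|_\infty\le C\int_t^T(1+\|\nabla\chi_s\|_\infty)ds$, so the gradient stays bounded. It follows that $\big||\nabla\chi|^2\big|_{j-1}\le C|\chi|_j$, and
\[
|\chi_t|_j\le C+C\int_t^T(s-t)^{-1/2}|\chi_s|_j\,ds .
\]
This proves global existence and the bounds. The same estimate for differences gives uniqueness and Lipschitz dependence.

\step{The identity} It\^o's formula gives
\[
\frac d{ds}\la\mu,\chi\ra=\Big\la\mu,\frac{|\nabla\chi|^2}{2\gamma}+(f-\bar f)\cdot\nabla\chi\Big\ra-q(\mu,\mu^*)+\frac12(q-ah)(\mu,\mu).
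\]
We integrate and add \eqref{red} to obtain \eqref{excess}.

\step{Optimality} Let $X$ represent the minimizer, and put $g_t=(f^*+\nabla\psi/\gamma)(t,X_t)$. On the same space, solve the McKean--Vlasov equation with control $-\nabla\psi(t,X^\theta_t)/\gamma+(1-\theta)g_t$ and $X^\theta_0=X_0$. Its coefficients are Lipschitz, so $\E|X^\theta_t-X_t|\le C\theta$. The resulting pair has $\EE_0\le(1-\theta)^2\EE_0(\mu^*,f^*)+C\theta^2$. By minimality, $\EE_0(\mu^*,f^*)=\frac\gamma2\E\int_0^T|g_t|^2dt$ vanishes.
\end{proof}

From now on $(\mu^*,f^*)$ is a minimizer, $f^*=-\nabla\psi/\gamma$ everywhere, and
\[
v^*=\PP[\mu^*]+f^*,\qquad L=\sigma\Delta+v^*\cdot\nabla,\qquad \mathcal A\varphi=L\varphi+\int\nabla\varphi(z)\cdot b(z,\cdot)\,\mu^*(dz).
\]
The change of variables
\begin{equation}\label{scale}
x=\varrho(t)z,\qquad \varrho(t)=\exp\Big(-\int_0^ta/\gamma\Big),\qquad d\tau=\sigma\varrho^{-2}dt
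\end{equation}
removes the drift $\bar f$ and leaves a heat equation with bounded drift. Its fundamental solution has Gaussian upper and lower bounds \cite{Ar}. In particular, $\mu^*_t$ has a positive density after the initial time.

\subsection{The Riccati equation and regular initial data}

For a symmetric kernel $\Lambda$ we define
\[
\Gamma(z;x,y)=\frac12\big(b(z,x)\cdot\nabla_z\Lambda(z,y)+b(z,y)\cdot\nabla_z\Lambda(z,x)\big)-\frac1{2\gamma}\nabla_z\Lambda(z,x)\cdot\nabla_z\Lambda(z,y).
\]
The Riccati equation of the second variation is
\begin{equation}\label{ric}
(\partial_t+L_x+L_y)\Lambda+2\Gamma(\mu^*;x,y)+q=0,\qquad\Lambda_T=0 .
\end{equation}
Its nonlinearity is locally Lipschitz in each norm $|\cdot|_j$, $j\ge1$, so there is a unique maximal solution. A bound on $|\Lambda|_1$ implies bounds on all derivatives. Indeed, those of order at most $j$ in one variable and at most one in the other then satisfy a linear Gronwall inequality, and they control the quadratic term in $|\cdot|_j$.

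\begin{defn}
A measure $\mu_0\in\MM$ is regular if it has a unique minimizer and \eqref{ric} has a solution $\Lambda\in\CC$ on the whole interval $[0,T]$.
\end{defn}

\begin{lem}\label{growth}
If $\mu_0$ is regular, there are $c,C>0$ such that every admissible pair on every interval $[t,T]$ satisfies
\begin{equation}\label{G}
\EE_t(\mu,f)\ge c\sup_{t\le s\le T}\|\mu_s-\mu_s^*\|^2-C\|\mu_t-\mu_t^*\|^2 .
\end{equation}
\end{lem}
\begin{proof}
Put $\nu=\mu-\mu^*$, $g=f-f^*$ and $N=\sup_s\|\nu_s\|$. We have
\[
\frac d{ds}\frac12\Lambda(\nu,\nu)=\frac12\big((\partial_s+L_x+L_y)\Lambda\big)(\nu,\nu)+\la\mu,(\PP[\nu]+g)\cdot\nabla\Lambda[\nu]\ra .
\]
With \eqref{ric} and $\tilde g=g+\nabla\Lambda[\nu]/\gamma$, this gives
\[
\EE_t=\frac12\Lambda_t(\nu_t,\nu_t)+\int_t^T\Big(\frac\gamma2\|\tilde g\|^2_{L^2(\mu_s)}+\Gamma(\nu;\nu,\nu)\Big)ds .
\]
Lemma \ref{stab} and Gronwall's lemma yield $N^2\le C\|\nu_t\|^2+C\int\|\tilde g\|^2_{L^2(\mu_s)}ds$. Hence $\EE_t\ge2cN^2-C\|\nu_t\|^2-CN^3$. This proves \eqref{G} when $N\le r_0$, for some $r_0>0$, without using uniqueness.

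Suppose that no constants work for $N\ge r_0$. Then there are pairs with $N_j\ge r_0$ and $\EE_{t_j}<N_j^2/j-j\|\nu^j_{t_j}\|^2$. Since $q$ is bounded, Lemma \ref{stab} also gives $\EE_t\ge cN^2-C\|\nu_t\|^2-C$. Thus $N_j$ is bounded, $\|\nu^j_{t_j}\|\to0$ and $\limsup\EE_{t_j}\le0$. By Lemma \ref{comp} and \eqref{excess}, a limit pair starts from some $\mu^*_t$, differs from $\mu^*$, and has $\EE_t\le0$. Preceded by $(\mu^*,f^*)$ on $[0,t]$, it is a second minimizer, which is impossible.
\end{proof}

To show that regular data are dense we start the problem at a time $-\delta<0$. All the preceding results apply on $[-\delta,T]$. We need the following version of the Lions--Malgrange argument \cite{LM}.

\begin{lem}\label{uc}
Let $(\mu^*,f^*)$ be a minimizer on $[-\delta,T]$ with compactly supported initial datum. Let $w\in\CC$ be continuously differentiable in time, with $\nabla w_0=0$. Assume that on $[0,T]\times\R^d$
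\begin{equation}\label{ucin}
|\partial_tw+\sigma\Delta w+\bar f\cdot\nabla w|\le C\Big(|\nabla w|+\|\nabla w_t\|_{L^1(\mu^*_t)}+\int_0^t\|\nabla w_r\|_{L^1(\mu^*_r)}dr\Big).
\end{equation}
Then $\nabla w=0$ on $[0,T]\times\R^d$.
\end{lem}
\begin{proof}
Subtracting a constant, we assume $w_0=0$. In the variables \eqref{scale}, put $u=\la z\ra^{-d}w$. By the Gaussian bound, $\la x\ra^d\mu^*_t$ is bounded in $L^2$ for $t\ge0$. Therefore
\[
\|(\partial_\tau+\Delta)u\|_{L^2}\le C\Big(\|u\|_{H^1}+\int_0^\tau\|u\|_{H^1}\Big),\qquad u(0)=0 .
\]
It suffices to prove that $u$ vanishes near $\tau=0$, since the argument can be restarted at the last time up to which $u$ vanishes.

Let $\vartheta(\tau)$ be a cutoff equal to $1$ on $[0,\theta/2]$ and to $0$ near $\theta$. For $\kappa\ge1$ put $\varpi=e^{\kappa(\theta-\tau)^2/2}$, $y=\varpi\vartheta u$ and $D=\Delta+\kappa(\theta-\tau)$. In $L^2((0,\theta)\times\R^d)$, integration by parts gives
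\[
I:=\|\varpi(\partial_\tau+\Delta)(\vartheta u)\|_2^2=\|\partial_\tau y\|_2^2+\|Dy\|_2^2+\kappa\|y\|_2^2 .
\]
Since $\|\nabla y\|_2^2\le\|Dy\|_2\|y\|_2+\kappa\theta\|y\|_2^2$, we get
\[
I':=\int_0^{\theta/2}\varpi^2\|u\|_{H^1}^2d\tau\le(\theta+2\kappa^{-1/2})I .
\]
As $\varpi$ is decreasing, the differential inequality gives $I\le CI'+C_\theta\varpi(\theta/2)^2$, with $C$ independent of $\theta\le1$ and $\kappa$. For small $\theta$ and large $\kappa$ it follows that $I'\le C_\theta\varpi(\theta/2)^2$. Letting $\kappa\to\infty$, we find $u=0$ on $[0,\theta/2]$.
\end{proof}

\begin{thm}\label{generic}
The regular data form an open dense subset of $\MM$. In particular, the compactly supported regular data are dense.
\end{thm}

\begin{proof}
\step{Openness} Let $\mu_0$ be regular, let $\mu_0^j\to\mu_0$, and let $(\mu^j,f^j)$ be any minimizer from $\mu_0^j$. Comparison with the control $f^*$ gives $\EE_0(\mu^j,f^j)\le C\|\mu_0^j-\mu_0\|^2$. By \eqref{G}, $\sup_t\|\mu^j_t-\mu^*_t\|\le C\|\mu_0^j-\mu_0\|$. By Theorem \ref{first}, the coefficients of \eqref{ric} along $\mu^j$ converge to those along $\mu^*$ in every $|\cdot|_l$. Gronwall's lemma for the difference of the solutions shows that, for large $j$, they exist on $[0,T]$ with uniform bounds. The first part of the proof of Lemma \ref{growth} then applies around $\mu^j$ with a uniform $r_0$. For large $j$, any two minimizers from $\mu_0^j$ are closer than $r_0$, so they coincide.

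\step{Density: uniqueness} Take a compactly supported probability measure $\rho$ and a minimizer $(\mu^*,f^*)$ on $[-\delta,T]$ starting from $\rho$. The drift is $\bar f+O(1)$, so $\mu^*_0\to\rho$ as $\delta\to0$. We prove that $\mu_0^*$ is regular.

Any minimizer from $\mu^*_0$ on $[0,T]$, preceded by $(\mu^*,f^*)$, is a minimizer $(\mu',f')$ on $[-\delta,T]$. Let $w$ be the difference of the two adjoint states. By Theorem \ref{first} and the positivity of $\mu^*$, we have $\nabla w=0$ for $t\le0$. Lemma \ref{stab} gives $\|\mu'_t-\mu^*_t\|\le C\int_0^t\|\nabla w\|_{L^1(\mu^*_r)}dr$. Subtracting the adjoint equations, we obtain \eqref{ucin}. Hence the two minimizers agree.

\step{Density: the second variation} Let $\mathcal T_{t,s}$ be the backward evolution of $\partial_t+\mathcal A$. For $g\in L^2(d\mu^*_t\,dt)$ define
\[
\la\nu^g_s,\varphi\ra=\int_{-\delta}^s\la\mu_r^*,g_r\cdot\nabla\mathcal T_{r,s}\varphi\ra\,dr,\qquad
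\mathcal Q(g)=\gamma\|g\|_{L^2}^2+\int_{-\delta}^Tq(\nu^g_s,\nu^g_s)\,ds .
\]
For $g\in C_c^\infty$, the control $f^*+\theta g$ has excess $\frac12\theta^2\mathcal Q(g)+O(\theta^3)$. Thus $\mathcal Q\ge0$. The last term of $\mathcal Q$ is a quadratic form in $g$ with a bounded kernel, so it is compact.

Suppose that $g$ is supported in $t\geq0$ and that $\mathcal Q(g)=0$. Then $g$ lies in the kernel of $\mathcal Q$. This means that $\gamma g=-\nabla w$ on $[-\delta,T]$, where $\partial_tw+\mathcal Aw+q[\nu^g]=0$ and $w_T=0$. Lemma \ref{uc} applies to $w$, and so $g=0$. By compactness, $\mathcal Q(g)\ge c\|g\|_{L^2}^2$ for all $g$ supported in $t\ge0$.

\step{Density: the Riccati equation} Let $t\ge0$ belong to the interval of existence of $\Lambda$. Let $e$ be a finite combination of Dirac masses and their first derivatives. For $g$ supported in $[t,T]$ put $\nu_s=\mathcal T_{t,s}^*e+\nu^g_s$. Differentiating $\Lambda(\nu,\nu)$ gives
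\[
\gamma\|g\|^2_{L^2}+\int_t^Tq(\nu,\nu)\,ds=\Lambda_t(e,e)+\gamma\int_t^T\|g+\nabla\Lambda[\nu]/\gamma\|^2_{L^2(\mu_s^*)}ds .
\]
The last term vanishes when $g$ solves a linear Volterra equation. Hence $\Lambda_t(e,e)$ is the minimum of the left side over $g$. The coercivity of $\mathcal Q$ now gives $|\Lambda_t(e,e)|\le C\|e\|^2_{(C^1_b)'}$, uniformly in $t$. By polarization $|\Lambda_t|_1\le C$, so the solution extends to $[0,T]$.
\end{proof}

\section{A convergent hierarchy via the Boltzmann equation}\label{s4}

\subsection{Controlled dynamics of $k$ agents}

For $k\ge2$ and $\xx=(x_1,\dots,x_k)$ put $m=\frac1k\sum_j\delta_{x_j}$ and $m^i=\frac1{k-1}\sum_{j\ne i}\delta_{x_j}$. We let agent $i$ feel the force $\PP[m^i](x_i)$. For $k=2$ this is the binary force in the collision rule of \cite{ACFK}. The total value of the $k$ agents solves
\begin{equation}\label{HJB}
\partial_tW_k+\sum_{i=1}^k\Big(\sigma\Delta_iW_k+\PP[m^i](x_i)\cdot\nabla_iW_k-\frac{|\nabla_iW_k|^2}{2\gamma}+\frac{|x_i|^2}2\Big)=0,\qquad W_k(T)=0 .
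\end{equation}
The equation for $W_k-\sum_i\bar\psi(x_i)$ has the bounded source $\frac a{k-1}\sum_{i<j}h(x_i,x_j)$. It is therefore uniquely solvable in $\CC$, as in Theorem \ref{first}. The feedback of level $k$ and its average over the partners are
\begin{equation}\label{K}
U_k=-\frac1\gamma\nabla_1W_k,\qquad \KK_k[\mu](t,x)=\int U_k(t,x,x_2,\dots,x_k)\,\mu(dx_2)\cdots\mu(dx_k).
\end{equation}
Unless stated otherwise, constants below do not depend on $k$.

\subsubsection{Estimates around the optimal state}

Put $\nu=m-\mu^*_t$, $\nu^i=m^i-\mu_t^*$ and
\[
\omega(t,\xx)=\|\nu\|+\Big(\frac1{k^2}\sum_i\la x_i\ra^{d+3}\Big)^{1/2}\ \ge\ k^{-1/2}.
\]
The measures $\nu^i$ and $\nu$ differ by $O(1/k)$ in total variation. For a kernel $K$ we write $\hat K(x,y)=K(\delta_x-\mu^*_t,\delta_y-\mu^*_t)$. By \eqref{adj} and \eqref{HJB}, the function
\[
S=W_k-\sum_i\psi(x_i)+\frac k2\int_t^Tq(\mu^*,\mu^*)\,ds
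\]
satisfies $S_T=0$ and $\HH[S]=0$, where
\[
\HH[S]=\partial_tS+\sum_i\Big(L_iS+\PP[\nu^i](x_i)\cdot\nabla_iS-\frac{|\nabla_iS|^2}{2\gamma}\Big)+\frac1{k-1}\sum_{i<j}\hat q(x_i,x_j).
\]
The last term equals $\frac k2q(\nu,\nu)+\frac k{2(k-1)}q(m,m)$. By It\^o's formula, $S(t,\xx)$ is the minimal expected integral of this term plus $\frac\gamma2\sum_i|u_i|^2$, subject to
\begin{equation}\label{X}
dX_i=\big(v^*(X_i)+\PP[\nu^i](X_i)+u_i\big)ds+\sqrt{2\sigma}\,dB_i,\qquad X(t)=\xx .
\end{equation}
The optimal feedback is $u_i=-\nabla_iS/\gamma$, and $U_k=f^*(x_1)+u_1$. We put $R=\max_i|\nabla_iS|/\gamma$.

\begin{lem}\label{cmp}
Let $\tilde S$ and $\HH[\tilde S]$ belong to $\CC$. Assume that $\tilde S_T=0$ and $\max_i\sum_j|\nabla_i\nabla_j\tilde S|\le A$. Then, along the optimal process,
\[
\max_i|\nabla_i(S-\tilde S)(t,\xx)|\le C_A\,\E\int_t^T\max_i|\nabla_i\HH[\tilde S]|(s,X_s)\,ds .
\]
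\end{lem}
\begin{proof}
Put $Z_i=\nabla_i(S-\tilde S)$ and $\beta_j=v^*(x_j)+\PP[\nu^j](x_j)-\nabla_j\tilde S/\gamma$. We subtract the equations, differentiate in $x_i$, and apply It\^o's formula. This gives
\begin{equation}\label{Z}
Z_i(t,\xx)=\E\int_t^T\Big(\nabla_i\HH[\tilde S]+\sum_j(\nabla_i\beta_j)^{\top}Z_j\Big)(s,X_s)\,ds .
\end{equation}
Here $\sum_j|\nabla_i\beta_j|\le C(1+A)$. The Markov property and Gronwall's lemma for $\E\max_i|Z_i(s,X_s)|$ conclude the proof.
\end{proof}

The choice $\tilde S=0$ gives
\begin{equation}\label{R0}
R(t,\xx)\le C\,\E\int_t^T\max_i|\nabla q[\nu^i_s](X_i)|\,ds\le C_0 .
\end{equation}

For independent random points $Y_i$ with empirical measure $m_Y$, and for $p\ge2$, we have
\begin{equation}\label{samp}
\E\|m_Y-\E m_Y\|^p\le C_p\,\E\Big(\frac1{k^2}\sum_i\la Y_i\ra^{d+3}\Big)^{p/2}.
\end{equation}
Indeed, the test functions normalized by $\varphi(0)=0$ are bounded in the Hilbert space $H^{d+4}(\la x\ra^{-d-3}dx)$. By the local Sobolev embedding, $\delta_x$ has dual norm at most $C\la x\ra^{(d+3)/2}$. So \eqref{samp} follows from the Marcinkiewicz--Zygmund inequality in Hilbert spaces.

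\begin{lem}\label{fluct}
Let $X$ solve \eqref{X} with a feedback such that $\max_i|u_i|\le\min\{C_0,A\omega+\kappa\}$. Let $dY_i=v^*(Y_i)ds+\sqrt{2\sigma}\,dB_i$ and $Y(t)=\xx$. Then, for $p\ge2$ and $s>t$,
\[
\|\omega(s,X_s)\|_{L^p}+\frac1{s-t}\big\|\max_i|X_i(s)-Y_i(s)|\big\|_{L^p}\le C_{p,A}\big(\omega(t,\xx)+\kappa\big).
\]
\end{lem}
\begin{proof}
This is a synchronous coupling argument \cite{Sz}. Both drifts are $\bar f+O(1)$. Hence $\la X_i(s)\ra+\la Y_i(s)\ra\le C(\la x_i\ra+|G_i|)$, with centered Gaussian variables $G_i$ of bounded variance. This bounds the second term of $\omega$, for both processes, by $C\omega(t,\xx)$ in $L^p$.

The $Y_i$ are independent, so \eqref{samp} bounds $\|m_Y-\E m_Y\|$ in the same way. Duality with the backward equation of $L$ gives $\|\E m_{Y_s}-\mu^*_s\|\le C\omega(t,\xx)$. Finally, since $v^*$ is Lipschitz,
\[
\|m_{X_s}-m_{Y_s}\|\le C\max_i|X_i(s)-Y_i(s)|\le C\int_t^s\big((1+A)\omega(r,X_r)+\kappa\big)dr .
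\]
Gronwall's lemma gives both estimates.
\end{proof}

Our first approximation of $S$ is
\[
S^{(2)}=\frac1{k-1}\sum_{i<j}\hat\Lambda(x_i,x_j),\qquad\nabla_iS^{(2)}=\nabla\Lambda[\nu^i](x_i).
\]
Let $\hat\Gamma$ denote $\Gamma$ centered in its last two variables, and $\check\Gamma$ denote $\Gamma$ centered in all three. Centering commutes with $\partial_t+L_x+L_y$, because $\mu^*$ solves the forward equation of $L$. So \eqref{ric} gives
\begin{equation}\label{res}
\begin{aligned}
\HH[S^{(2)}]&=\sum_i\Gamma(x_i;\nu^i,\nu^i)-\frac1{k-1}\sum_{i\ne j}\hat\Gamma(\mu^*;x_i,x_j)\\
&=\frac1{(k-1)^2}\Big(\sum_{i,j,l\text{ distinct}}\check\Gamma(x_i;x_j,x_l)+\sum_{i\ne j}\big(\hat\Gamma(x_i;x_j,x_j)-\hat\Gamma(\mu^*;x_i,x_j)\big)\Big).
\end{aligned}
\end{equation}
We differentiate, and add and subtract the diagonal of the resulting double sum. This yields
\begin{equation}\label{res2}
\nabla_i\HH[S^{(2)}]=H_2(x_i;\nu^i,\nu^i)+\frac1{k-1}H_1(x_i;m^i),\qquad |\nabla_i\HH[S^{(2)}]|\le C|\Gamma_t|_{d+5}\,\omega^2 ,
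\end{equation}
where $H_1,H_2\in\CC$ are linear in $\Gamma$ and independent of $k$.

These estimates are local. The next lemma uses global optimality to exclude that the $k$ agents head for a distant state.

\begin{lem}\label{glob}
If $\mu_0$ is regular, then $R\le C\omega$ for all $k\geq2$, $t$ and $\xx$.
\end{lem}
\begin{proof}
\step{Compactness} We first show that, for some $A$,
\begin{equation}\label{qual}
\lim_{k\to\infty}\ \sup_{t,\xx}\,(R-A\omega)_+=0 .
\end{equation}
Suppose that $R(t_k,\xx^k)\ge A\omega(t_k,\xx^k)+\kappa_0$ along a subsequence, with $A\ge1$ and $\kappa_0>0$. By \eqref{R0}, $\omega(t_k,\xx^k)$ is bounded, and so are the first moments of the empirical measures. We may assume that $t_k\to t$, that $\omega(t_k,\xx^k)\to\omega_\infty$, and that these measures converge narrowly to some $\rho\in\MM$. Truncation of the test functions gives $\|\rho-\mu^*_t\|\le C\omega_\infty$.

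We pass to the limit in the optimal processes, as in \cite{La}. Their drifts are $\bar f+O(1)$. Hence the laws of the curves $s\mapsto m_{X_s}$ are tight for uniform narrow convergence, and the laws of the fluxes $\frac1k\sum_iu_i\delta_{X_i}ds$ are tight too. By Skorokhod's theorem we may assume almost sure convergence. In It\^o's formula for $\la m_{X_s},\varphi\ra$ the martingale has variance $O(1/k)$. The limit is therefore almost surely an admissible pair $(\mu,f)$ on $[t,T]$, with $\mu_t=\rho$ and limiting flux $(f-f^*)\mu$.

Lower semicontinuity and Fatou's lemma give $\E\,\EE_t(\mu,f)\le\liminf S(t_k,\xx^k)/k$. The competitor $u=0$ and Lemma \ref{fluct} give $S/k\le C\omega^2$. By \eqref{G},
\[
\E\sup_s\|\mu_s-\mu^*_s\|^2\le C\omega_\infty^2 .
\]
The functional $\mu\mapsto\sup_x|\nabla q_s[\mu-\mu_s^*](x)|$ is bounded and narrowly continuous. So \eqref{R0} yields $\limsup R(t_k,\xx^k)\le C_*\omega_\infty$, with $C_*$ independent of $A$. This is a contradiction when $A\ge C_*$, and \eqref{qual} follows.

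\step{Removal of the error} Choose $C_1$ with $\max_i|\nabla_iS^{(2)}|\le\gamma C_1\omega$. Put $A'=A+C_1+1$ and $\kappa_k=\sup(R-A'\omega)_+$, so that $\kappa_k\to0$. Lemmas \ref{cmp} and \ref{fluct}, together with \eqref{res2}, give
\[
R\le C_1\omega+C_2(\omega^2+\kappa_k^2).
\]
Where $\omega\le1/C_2$, this implies $R-A'\omega\le C_2\kappa_k^2$. Where $\omega>1/C_2$, \eqref{qual} implies $R-A'\omega<0$ for large $k$. Thus $\kappa_k\le C_2\kappa_k^2$, and so $\kappa_k=0$ for large $k$. For the finitely many remaining values we use $R\le C_0\le C_0\sqrt k\,\omega$.
\end{proof}

\subsubsection{Expansion of the feedback}

\begin{thm}\label{exp}
Let $\mu_0$ be regular, $n\ge1$ and $p=n(d+3)$. There are $G_1,\dots,G_{n-1}\in\CC$ such that
\begin{equation}\label{expeq}
\Big|\KK_k[\mu](t,x)-f^*(t,x)-\sum_{r=1}^{n-1}\frac{G_r(t,x)}{k^r}\Big|\le C\Big(\|\mu-\mu^*_t\|+\frac{\la x\ra^p}{k^n}\Big)
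\end{equation}
for all $k\ge2$, $t\in[0,T]$, $x\in\R^d$, and all probability measures $\mu$ with finite $p$-th moment. The constant depends on $\mu$ only through a bound on that moment.
\end{thm}

\begin{proof}
\step{Polynomial functionals} Put $\eta=1/k$. A monomial is an expression $\eta^rK_t(\nu,\dots,\nu)$, where $K\in\CC$ is symmetric in $j\ge0$ variables. Its weight is $j+2r$. For such a monomial $F$ we define
\begin{gather*}
DF(x)=j\eta^r\nabla_xK(x,\nu,\dots,\nu),\qquad
\mathcal DF(x)=j(j-1)\eta^r(\nabla_1\cdot\nabla_2K)(x,x,\nu,\dots,\nu),\\
\dot F=\eta^r\big((\partial_t+L_1+\dots+L_j)K\big)(\nu,\dots,\nu),
\end{gather*}
and we extend these definitions to finite sums. For all kernels constructed below, the kernel of $\dot F$ belongs to $\CC$.

We have $\nabla_i(kF)=DF(x_i)$. Since $b(x,x)=0$, we also have $\PP[m^i](x_i)=\PP[m](x_i)/(1-\eta)$. The chain rule then gives $\HH[kF]=k\mathcal N[F]$, where $m=\mu^*+\nu$ and
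\begin{align*}
\mathcal N[F]={}&\dot F+\Big\la m,\Big(\PP[\nu]+\frac\eta{1-\eta}\PP[m]\Big)\cdot DF-\frac{|DF|^2}{2\gamma}+\eta\sigma\mathcal DF\Big\ra\\
&+\frac12q(\nu,\nu)+\frac\eta{2(1-\eta)}q(m,m).
\end{align*}
Expanding $1/(1-\eta)$, we view $\mathcal N[F]$ as a series of monomials.

\step{Cancellation of the residual} We start from $F=\frac12\Lambda(\nu,\nu)$. By \eqref{ric}, $\mathcal N[F]$ contains only monomials of weight at least three, and one of type $(j,r)=(0,1)$. We add to $F$ only monomials of these types. Adding $F'=\eta^rK(\nu,\dots,\nu)$ changes $\mathcal N[F]$ by
\[
\eta^r\big((\partial_t+\tilde{\mathcal A}_1+\dots+\tilde{\mathcal A}_j)K\big)(\nu,\dots,\nu)+\eta\sigma\la\mu^*,\mathcal DF'\ra+\text{terms of higher weight},
\]
where
\[
\tilde{\mathcal A}\varphi=\mathcal A\varphi-\frac1\gamma\int\nabla\varphi(z)\cdot\nabla_z\Lambda(z,\cdot)\,\mu^*(dz).
\]
To see this, note that $D$ lowers the weight by one, that $DF-\nabla\Lambda[\nu]$ and $DF'$ have weight at least two, and that replacing $\mu^*$ by $\nu$ raises the weight by one.

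The term $\eta\sigma\la\mu^*,\mathcal DF'\ra$ has the same weight as $F'$ and a larger exponent $r$. We order the types first by weight and then by $r$. Solving a linear backward equation for $K$, with $K_T=0$, cancels the first remaining type in $\mathcal N[F]$ and changes only later ones. After finitely many steps, $(1-\eta)\mathcal N[F]$ is a finite sum of monomials of weight greater than $2n$.

Each factor $\nu$ contributes at most $C\min\{1,\omega\}$, and $\eta\le\min\{1,\omega^2\}$. Hence $|\nabla_i\HH[kF]|\le C\omega^{2n}$. Moreover $|\nabla_i\nabla_j(kF)|\le C(\delta_{ij}+1/k)$. Lemmas \ref{cmp}, \ref{fluct} and \ref{glob} now give
\begin{equation}\label{point}
\big|U_k(t,\xx)-f^*(t,x_1)+DF(x_1)/\gamma\big|\le C\,\omega(t,\xx)^{2n}.
\end{equation}

\step{Averaging} Fix $x_1=x$, and let $x_2,\dots,x_k$ be independent with law $\mu$. By \eqref{samp},
\begin{equation}\label{Eom}
\E\,\omega^{2n}\le C\big(\|\mu-\mu_t^*\|^{2n}+k^{-n}\la x\ra^p\big),
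\end{equation}
and $\|\mu-\mu^*_t\|$ is bounded in terms of the moment of $\mu$.

In $DF(x)$ we expand the powers of $m$. We group the multi-indices according to which entries coincide and which equal $1$. This shows that $\E\,DF(x)$ is a polynomial in $1/k$, whose coefficients are integrals of kernels in $\CC$ against powers of $\mu$. Replacing $\mu$ by $\mu_t^*$ changes them by $O(\|\mu-\mu_t^*\|)$. For $\mu=\mu^*_t$ the constant term is the value of $DF$ at $\nu=0$, $\eta=0$, which is zero. We define $-\gamma G_r$ to be the coefficient of $k^{-r}$ for $\mu=\mu^*_t$. Averaging \eqref{point} then proves \eqref{expeq}.
\end{proof}

\subsection{Boltzmann description and the quasi-invariant limit}

For $n\ge1$ we combine $n$ levels by Richardson extrapolation:
\[
U=\sum_{j=1}^nc_j\,U_{jk}(t,x_1,\dots,x_{jk}),\qquad \KK=\sum_{j=1}^nc_j\KK_{jk},\qquad c_j=\frac{(-1)^{n-j}j^n}{j!\,(n-j)!}.
\]
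The formula for $n$-th finite differences gives $\sum_jc_j=1$ and $\sum_jc_jj^{-r}=0$ for $1\le r<n$. For instance, $U=U_k$ when $n=1$, and $U=2U_{2k}-U_k$ when $n=2$.

Let $\xi$ be a symmetric random vector with identity covariance and finite moments of all orders. At rate $1/\eps$, an agent at $x_1$ meets $nk-1$ independent partners, with empirical measure $m^1$, and moves to
\[
x_1'=x_1+\eps\big(\PP[m^1](x_1)+U(t,\xx)\big)+\sqrt{2\sigma\eps}\,\xi .
\]
The corresponding Boltzmann equation is, in weak form,
\begin{equation}\label{Boltz}
\frac d{dt}\la\mu^\eps_t,\varphi\ra=\frac1\eps\,\E\int\big(\varphi(x_1')-\varphi(x_1)\big)\,(\mu_t^\eps)^{\otimes nk}(d\xx),\qquad\mu^\eps_0=\mu_0 .
\end{equation}
For $k=2$ and $n=1$ this has the form of the scaled binary equation of \cite{ACFK}. The gain operator is Lipschitz in total variation on probability measures, so \eqref{Boltz} has a unique solution.

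For $\eps=0$ we let $\mu^0$ be the solution of \eqref{FP} with $f=\KK[\mu]$. For fixed $k$ this is a McKean--Vlasov equation with Lipschitz coefficients. In both cases the synthesized control is
\[
f^\eps(t,x)=\KK[\mu^\eps_t](t,x).
\]
We measure the quality of a control $f$ by the gap $\GG(f)=J(\mu^f,f)-\min J$, where $\mu^f$ solves \eqref{FP} with this control. The gap thus charges the averaged control, as \eqref{cost} does, and not the fluctuations of $U$ around its average. We can now state our main result.

\begin{thm}\label{main}
Assume {\rm(H)} and $\sigma>0$, and let $\mu_0$ have finite moments of all orders. Let $k\ge2$, $n\ge1$ and $\eps\in[0,1]$.
\begin{itemize}
\item[(i)] We have $\sup_t\|\mu_t^\eps-\mu_t^0\|\le C_{k,n}\,\eps$.
\item[(ii)] If $\mu_0$ belongs to the open dense set of regular data, then
\[
\sup_t\|\mu^\eps_t-\mu^*_t\|\le C\big(\eps+k^{-n}\big),\qquad 0\le\GG(f^\eps)\le C\big(\eps^2+k^{-2n}\big),
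\]
where $C$ depends on $n$ and on the data, but not on $k$ or $\eps$.
\end{itemize}
\end{thm}

\begin{proof}
\step{Moments} By \eqref{R0}, $|U-\bar f(x_1)|\le C$ uniformly in $k$. Since $\xi$ is centered, Taylor's formula gives $\E\la x_1'\ra^l\le(1+C_l\eps)\la x_1\ra^l$ for $l\ge2$. All moments of $\mu_t^\eps$ are therefore bounded uniformly in $k$, $\eps$ and $t$. The same holds for $\mu^0$ and $\mu^{f^\eps}$, whose drifts are $\bar f+O(1)$.

\step{Taylor expansion} Let $\varphi$ have bounded derivatives of orders one to four. We expand $\varphi(x_1')$ to third order. The odd moments of $\xi$ vanish, so the right side of \eqref{Boltz} equals
\[
\big\la\mu^\eps,\sigma\Delta\varphi+(\PP[\mu^\eps]+\KK[\mu^\eps])\cdot\nabla\varphi\big\ra+O\Big(\eps\int\la x\ra^4d\mu^\eps\Big).
\]
Let $(\mu',f')$ be $(\mu^0,f^0)$ or $(\mu^*,f^*)$. As in the weak error analysis of Euler schemes \cite{TT}, we test with solutions of the backward equation with drift $\PP[\mu']+f'$. This gives, also for $\eps=0$,
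\begin{equation}\label{weak}
\|\mu^\eps_t-\mu'_t\|\le C\eps+C\int_0^t\Big(\|\mu_s^\eps-\mu_s'\|+\|\KK[\mu_s^\eps]-f'\|_{L^1(\mu_s^\eps)}\Big)ds .
\end{equation}
For the first choice the constant may depend on $k$, and $|\KK[\mu^\eps]-f^0|\le C_{k,n}\|\mu^\eps-\mu^0\|$. Gronwall's lemma proves (i).

\step{Optimality} By Theorem \ref{exp} and the choice of the $c_j$,
\[
|f^\eps-f^*|(t,x)\le C\big(\|\mu_t^\eps-\mu_t^*\|+k^{-n}\la x\ra^p\big).
\]
We insert this in \eqref{weak} with $(\mu',f')=(\mu^*,f^*)$ and obtain the first estimate of (ii). It follows that $|f^\eps-f^*|\le C(\eps+k^{-n})\la x\ra^p$. Finally, \eqref{excess} and Lemma \ref{stab} give
\begin{equation}\label{gap}
\GG(f)=\EE_0(\mu^f,f)\le C\int_0^T\|f-f^*\|^2_{L^2(\mu_t^f)}dt ,
\end{equation}
and the moment bounds conclude the proof.
\end{proof}

\subsection{Weak interactions and the binary control}

The finite horizon control of \cite{ACFK}, in its continuous time form, is obtained from \eqref{HJB}--\eqref{K} with $k=2$ and with the Laplacians omitted from \eqref{HJB}. We denote this feedback by $U_{\rm FH}$. We write $f^\eps_{\rm FH}$ for the control that it produces through \eqref{Boltz}, where the noise is kept.

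\begin{thm}\label{small}
Let $P$ satisfy {\rm(H)}, and consider the kernel $\lambda P$. There is $\lambda_0>0$, depending only on $P,T,\gamma,d$, such that every $\mu_0\in\MM$ is regular when $0\le\lambda\le\lambda_0$ and $0<\sigma\le1$. If moreover $\mu_0$ has finite moments of all orders, then for $n=1$, $k\ge2$ and $\eps\in[0,1]$,
\[
\GG(f^\eps)\le C\Big(\frac{\lambda^4}{k^2}+\lambda^2\eps^2\Big),\qquad
\GG(f^\eps_{\rm FH})\le C\big(\lambda^4+\lambda^2\sigma^2+\lambda^2\eps^2\big).
\]
The constant does not depend on $\lambda$, $\sigma$, $k$ or $\eps$.
\end{thm}

\begin{proof}
\step{Regularity} The constants in Lemmas \ref{stab}, \ref{cmp} and \ref{fluct} and in \eqref{weak} depend only on finitely many derivatives of the coefficients, and not on a lower bound for $\sigma$. Fix $j$ large enough to cover these derivatives. The maximum principle for the differentiated equation of $\chi$ gives
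\[
|\chi_t|_j\le C\int_t^T\big(\lambda+|\chi_s|_j+|\chi_s|_j^2\big)ds,
\]
uniformly in $\sigma\le1$ and in $\mu^*$. For small $\lambda$ we get $|\chi|_j+|q|_{j-1}\le C\lambda$. The same integral inequality then holds for $|\Lambda|_{j-1}$. So $\Lambda$ exists on $[0,T]$, with $|\Lambda|_{j-1}\le C\lambda$ and $|\Gamma|_{j-2}\le C\lambda^2$. By Lemma \ref{stab}, pairs starting from $\mu_0$ satisfy $\EE_0\ge(\frac\gamma2-C\lambda)\int\|f-f^*\|^2_{L^2(\mu_t)}dt$. Hence the minimizer is unique.

\step{Level $k$} Put $\kappa=\sup(R-\omega)_+$. By \eqref{R0} and Lemma \ref{fluct}, $R\le C\lambda(\omega+\kappa)$. For $C\lambda\le1/2$ this forces $\kappa=0$. Lemmas \ref{cmp} and \ref{fluct} and \eqref{res2} now give $|\nabla_1(S-S^{(2)})|\le C\lambda^2\omega^2$. The average of $\nabla_1S^{(2)}$ over the partners is exactly $\nabla\Lambda[\mu-\mu^*_t](x)$. With \eqref{Eom} we obtain
\begin{equation}\label{lam}
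|\KK_k[\mu]-f^*|\le C\lambda\|\mu-\mu_t^*\|+C\lambda^2k^{-1}\la x\ra^{d+3}.
\end{equation}
By \eqref{weak}, $\|\mu^\eps_t-\mu^*_t\|\le C(\eps+\lambda^2/k)$. Thus $|f^\eps-f^*|\le C(\lambda\eps+\lambda^2/k)\la x\ra^{d+3}$, and \eqref{gap} gives the first estimate.

\step{The binary control without noise} For a diffusion coefficient $\sigma'\in(0,1]$ in the two-agent problem, put $w^{\sigma'}=W_2-\bar\psi(x_1)-\bar\psi(x_2)$. The argument used for $\chi$ gives $\|w^{\sigma'}\|_{C_b^j}\le C\lambda$. The function $\nabla(w^\sigma-w^{\sigma'})$ solves a linear system with source $(\sigma-\sigma')\nabla\Delta w^{\sigma'}$. By the maximum principle it is bounded by $C\lambda|\sigma-\sigma'|$. As $\sigma'\to0$ we obtain a classical solution of the first order equation, which is the value function by verification. Hence $|U_{\rm FH}-U_2|\le C\lambda\sigma$. We add $C\lambda\sigma$ to the right side of \eqref{lam} and conclude as before.
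\end{proof}

\begin{remark}
The instantaneous control of \cite{ACFK} has the limit $-x/\gamma$, which differs from $\bar f$. By \eqref{red}, its gap is positive already at $\lambda=0$, whereas the gaps in Theorem \ref{small} vanish there. This agrees with the ordering observed numerically in \cite{ACFK}.
\end{remark}

\section{Two test cases}\label{s5}

In both tests $d=1$ and
\begin{equation}\label{ex}
b(x,y)=\lambda\phi(x)\zeta(y).
\end{equation}
Here $\phi,\zeta\in C_c^\infty(\R)$ are nonzero and have disjoint supports, $\phi$ is even, and $\zeta$ is odd. Then $P=b/(y-x)$ belongs to $C_c^\infty(\R^2)$, so (H) holds. The problem is invariant under $x\mapsto-x$.

\subsection{Test 1: the rate $k^{-2}$ is attained}

\begin{prop}
Consider \eqref{ex} with $0<\lambda\le\lambda_0$, $0<\sigma\le1$, and an even compactly supported $\mu_0$. Then, for $n=1$ and $\eps=0$, we have $\liminf_{k\to\infty}k^2\GG(f^0)>0$.
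\end{prop}

\begin{proof}
Let $G_1$ be the coefficient given by Theorem \ref{exp} with $n=2$.

\step{Reduction to $G_1\not\equiv0$} By \eqref{G} and \eqref{excess}, both $\sup_t\|\mu_t^0-\mu_t^*\|^2$ and $\int\|f^0-f^*\|^2_{L^2(\mu^0_t)}dt$ are at most $C\GG(f^0)$. So \eqref{expeq} gives
\[
k^{-1}\|G_1\|_{L^2(d\mu_t^0dt)}\le C\sqrt{\GG(f^0)}+Ck^{-2}.
\]
The norm on the left tends to $\|G_1\|_{L^2(d\mu^*_tdt)}$. Since $\mu^*_t$ has a positive density, it suffices to show that $G_1\not\equiv0$.

\step{Behavior near the final time} Put $\tau=T-t$. We have $a=\tau+O(\tau^3)$, $\chi=O(\tau^2)$ and $q=\tau h+O(\tau^2)$ in all norms $|\cdot|_j$. By Duhamel's formula, $\Lambda$ and $\Gamma$ are $O(\tau^2)$ in these norms. Moreover, locally uniformly with all derivatives, $2\Lambda_t/\tau^2\to h$ and
\[
\frac{2\Gamma_t}{\tau^2}\to\Gamma^0(z;x,y)=\frac12\big(b(z,x)\partial_zh(z,y)+b(z,y)\partial_zh(z,x)\big)=\lambda^2\phi(z)(z\phi)'(z)\zeta(x)\zeta(y).
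\]
Let $Z_i=\nabla_i(S-S^{(2)})$. Lemmas \ref{cmp}, \ref{fluct} and \ref{glob} and \eqref{res2} give $|Z_i|\le C\tau^3\omega^2$. We insert this in \eqref{Z}. We then replace $X$ by $Y$, using the first formula of \eqref{res2} and the bound on $X-Y$ in Lemma \ref{fluct}. Both errors are $O(\tau^4\omega^2)$, so
\[
Z_1(t,\xx)=\E\int_t^T\nabla_1\HH[S^{(2)}](s,Y_s)\,ds+O(\tau^4\omega^2).
\]
Now fix $x_1=x$ and draw the other points independently from $\mu^*_t$. Then $\nabla_1S^{(2)}$ has mean zero. The points $Y_j(s)$, $j\ge2$, have law $\mu_s^*$ and are independent of each other and of $Y_1$. By \eqref{res}, the conditional mean of $\nabla_1\HH[S^{(2)}]$ given $Y_1$ is $\Theta_s'(Y_1)/(k-1)$, where
\[
\Theta_s(x)=\int\hat\Gamma_s(x;y,y)\,\mu_s^*(dy)+\hat\Gamma_s(\mu_s^*;x,x).
\]
We multiply by $k$, use \eqref{Eom}, and let first $k\to\infty$ and then $\tau\to0$. This gives
\[
G_1(t,x)=-\frac{\tau^3}{6\gamma}\big((\Theta^0)'(x)+o(1)\big),
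\]
where $\Theta^0$ is formed from $\Gamma^0$ and $\mu^*_T$. By uniqueness $\mu_T^*$ is even, so $\Gamma^0$ is already centered in its last two variables. Therefore
\[
\Theta^0=\lambda^2\Big(\la\mu_T^*,\zeta^2\ra\,\phi\,(x\phi)'+\la\mu_T^*,\phi\,(x\phi)'\ra\,\zeta^2\Big).
\]
The two terms have disjoint compact supports. The first is not identically zero, since otherwise $(x\phi)^2$ would be constant. Hence $\Theta^0$ is not constant, and $G_1\not\equiv0$.
\end{proof}

\subsection{Test 2: symmetry breaking}

The next example shows that Theorem \ref{main}(ii) cannot hold for all initial data.

\begin{prop}
Let $T,\gamma>0$ and $\mu_0=\frac12(\delta_{-1}+\delta_1)$. There is a kernel of the form \eqref{ex} such that, for all sufficiently small $\sigma>0$,
\[
J(\mu^{f^\eps},f^\eps)\ge\tfrac32\min J>0\qquad\text{for all }k\ge2,\ n\ge1,\ \eps\in[0,1].
\]
\end{prop}

\begin{proof}
\step{Cost of the hierarchy} The feedbacks $U_k$ are odd under $\xx\mapsto-\xx$. By uniqueness, $\mu^\eps$ is even, $f^\eps$ is odd, and $\mu^{f^\eps}$ is even. For even measures $h(\mu,\mu)=0$. Hence \eqref{red} gives $J(\mu^{f^\eps},f^\eps)\ge\la\mu_0,\bar\psi_0\ra\ge a(0)/2$.

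\step{An asymmetric competitor} Let $r>0$ be small. Take $\zeta$ supported in $\{||y|-1|<r\}$, with $\zeta(\pm1)=\pm1$. Take $\phi\ge0$ supported in $\{r\le|x|\le1-r\}$ and equal to $1$ on $\{2r\le|x|\le1-2r\}$.

First let $\sigma=0$, so that the population consists of two atoms $x_\pm$. We apply no control to $x_-$, which stays at $-1$. We apply the control $-1$ to $x_+$. Then $\dot x_+=-1-\frac\lambda2\phi(x_+)$, and $x_+$ reaches $0$ at a time $t_1\le4r+2/\lambda$. Afterwards we leave $x_+$ at $0$ and steer $x_-$ with $\bar f$. No interaction acts in this second phase, because $\phi(0)=\zeta(0)=0$ and $\phi\zeta=0$. The total cost is at most $(1+\gamma)t_1+a(0)/4$. We fix $r$ small and $\lambda$ large, so that $t_1<T$ and this bound is less than $a(0)/3$.

For $\sigma>0$ we give each agent the open loop control of the atom from which it starts. Since $b$ is Lipschitz, the cost converges to the previous one as $\sigma\to0$. Thus $\min J\le a(0)/3$ for small $\sigma$. The minimum is attained, and it is positive because $\mu_0\neq\delta_0$.
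\end{proof}

\paragraph{Concluding remarks.} Under (H), the Boltzmann--Bellman construction extends to a hierarchy that converges for generic initial data with finite moments. Its rate is $k^{-2}$, and extrapolation yields any higher algebraic order. It can fail at exceptional data, because it preserves symmetries that an optimal control may have to break. Level $k$ requires a Bellman equation in dimension $kd$, so in practice the estimates matter most for the first few levels. Discontinuous kernels and no-flux boundary conditions, both used in the experiments of \cite{ACFK}, remain to be treated.

\end{document}
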